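# A Short Proof of End-to-End Fairness in Sampling for Sortition

Claude

*Autonomous unpublished manuscript*

## Abstract

Citizens' panels are drawn from pools of volunteers, and some people are much more likely to volunteer than others. Flanigan, Gölz, Gupta, and Procaccia (2020) showed that this bias can be undone: a panel of size $k$ can meet near-proportional quotas while including each of $n$ citizens with probability at least $(1-o(1))\,k/n$. Their theorem assumes independent responses with known probabilities, a fixed list of demographic groups that each deserve at least one seat, and a number of invitations per seat that grows faster than the reciprocal of the lowest response probability. We give a short, self-contained proof of this theorem, with the same assumptions, the same quotas, and polynomial-time sampling. One second-moment calculation replaces the chain of Chernoff bounds in the original argument, and one induction replaces its two-stage rounding construction.

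## 1 Introduction

Can a lottery treat everyone equally when most people decline to enter it? This question arises in *sortition*, the appointment of decision-making panels by lot. An organizer mails invitations to randomly chosen citizens, some of them volunteer, and the panel is drawn from the volunteers. Ideally, each of the $n$ citizens would obtain one of the $k$ seats with probability $k/n$, and every panel would mirror the population in features such as age and education. Unequal willingness to volunteer works against both goals.

Flanigan, Gölz, Gupta, and Procaccia [8] proved that both goals can be met approximately when enough invitations are sent. Their algorithm gives each volunteer a chance of selection inversely proportional to her probability of volunteering, and then rounds these chances to a panel.

The analysis of this natural algorithm is long. To show that the pool is usually representative, it treats invitations and responses separately. This takes four auxiliary lemmas and Chernoff bounds for both independent and negatively associated variables. To round, it first builds a deterministic procedure and then randomizes it by a theorem of Bansal [2], which rests on semidefinite programming. An alternative randomization in [8] uses linear programming duality and has no polynomial running-time guarantee.

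### 1.1 Our Techniques and Results

We reprove the main theorem of [8], including both lemmas on which it depends. Let $\alpha$ be the number of invitations per seat times the lowest participation probability. Suppose that participation probabilities are known, that the demographic groups are fixed and each deserve at least one seat, and that $\alpha\to\infty$. We recover all three guarantees:

- *End-to-End Fairness:* Every citizen is seated with probability at least $(1-o(1))\,k/n$.
- *Deterministic Quota Satisfaction:* On every panel returned, a group that deserves $s$ seats receives $s$ seats up to an error of $\alpha^{-.49}s$ plus the number of features.
- *Computational Efficiency:* The panel is sampled in polynomial time.

The proof rests on two observations. First, invitations and responses need not be analyzed separately. Once we weight each volunteer by her inverse participation probability, the response probabilities cancel from all means and cross terms. What remains is a sum of small variables with nonpositive covariances, so a second moment is enough to show that the pool is representative.

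Second, the rounding can be unbiased from the start. Each step of Beck–Fiala rounding moves along a line, and either direction along that line will do. Choosing the direction with a suitably biased coin preserves all selection probabilities, so there is no deterministic procedure to randomize afterwards.

The only outside facts we use are Markov's inequality and that Gaussian elimination takes polynomial time.

### 1.2 Related Work

Our argument draws on work in *sortition*, *survey sampling*, and *discrepancy theory*. The closest work is [8], to which we owe the model, the theorem, the marginals, the notion of a good pool, and the division into two lemmas. Our count of equations in Lemma 3 and our concluding calculation also follow that paper. We know of no other proof of its main theorem. Later selection algorithms optimize fairness, resistance to manipulation, or entropy on a given pool [1, 4, 7], and so address different guarantees.

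Both of our tools are classical in survey sampling. Inverse-probability weighting and its variance calculation go back to Horvitz and Thompson [10]. The unbiased move to one of the two ends of a line segment is the step of the cube method of Deville and Tillé [5]. De Azevedo and Gölz [4] discuss how this literature relates to sortition.

The idea of protecting only those groups with many undecided members is due to Beck and Fiala [3]. Kumar, Marathe, Parthasarathy, and Srinivasan [13] combine unbiased steps with the dropping of constraints to generalize a related rounding theorem of Karp et al. [12]. Bansal [2] also obtains exact marginals from mean-zero steps. His semidefinite programs serve to give concentration, which the sortition theorem does not need. Thus, we claim no new rounding technique. Our contribution is to show that these elementary tools prove the whole theorem. The recent proofs of the Komlós conjecture [9, 11] give asymptotically smaller discrepancy than [3], but we do not use them.

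## 2 Model

**Agents.** The population $N$ consists of $n$ agents. Each *feature* $f\in F$ assigns a value $f(j)$ to every agent $j$. Each feature-value pair $(f,v)$ defines a *group* $\{j\in N: f(j)=v\}$, whose size is $n_{f,v}$. We write $M$ for the number of pairs and $d:=|F|$, so every agent belongs to $d$ of the $M$ groups. For a vector $x$ indexed by agents, $x(S)$ is the sum of its coordinates in $S$.

**Panel Selection Process.** The organizer fixes a panel size $k\ge1$ and invites a uniformly random set of $r$ agents. Each invited agent $j$ independently joins the set $\mathit{Pool}$ with known probability $q_j>0$. A sampling algorithm then either chooses a set $\mathit{Panel}\subseteq\mathit{Pool}$ of size $k$ or returns nothing. Put

$$q^*:=\min_{j\in N}q_j,\qquad \alpha:=q^*\,r/k.$$

The *share* of a set $S\subseteq N$ is its proportional number of seats, $s_S:=k\,|S|/n$. As in [8], asymptotic statements let $n\to\infty$ with the feature-value pairs fixed, while $k$, $r$, and the $q_j$ may vary arbitrarily.

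## 3 Sampling Algorithm

The algorithm first assigns a marginal selection probability to each pool member, and then rounds these marginals to a panel. It proceeds only if the pool is *good*, a condition defined below in terms of a tolerance $\varepsilon$.

**Theorem 1.** *Suppose that $\alpha\ge2$, that $0<\varepsilon<1$, and that $n_{f,v}\ge n/k$ for all $f,v$. On good pools, draw the panel by applying Lemma 3 to the marginals of Section 3.1. On other pools, return nothing. Then every agent $i\in N$ satisfies*

$$\mathbb P[i\in\mathit{Panel}]\ \ge\ \Big(1-\varepsilon-\frac{18(M+1)}{\alpha\,\varepsilon^2}\Big)\,\frac kn .$$

*Every panel returned has $k$ members and, for all $f,v$, satisfies*

$$(1-\varepsilon)\,\frac{k\,n_{f,v}}{n}-|F|\ \le\ \big|\{j\in\mathit{Panel}:f(j)=v\}\big|\ \le\ (1+\varepsilon)\,\frac{k\,n_{f,v}}{n}+|F|.$$

*In particular, if $\varepsilon=\alpha^{-.49}$, $M$ is fixed, and $\alpha\to\infty$, then $\mathbb P[i\in\mathit{Panel}]\ge(1-o(1))\,k/n$ uniformly in $i$.*

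The case $\varepsilon=\alpha^{-.49}$ is Theorem 1 of [8]. The complete proofs are in Appendix A.

### 3.1 Algorithm Part I: Assignment of Marginals

A nonempty pool $P$ receives the marginals

$$\pi_j:=k\,\frac{1/q_j}{\sum_{\ell\in P}1/q_\ell}\qquad(j\in P),$$

which are positive and sum to $k$.

**Definition of Good Pools.** We call a nonempty pool $P$ *good* if

$$\pi_j\le1\quad\text{for all }j\in P,\tag{1}$$

$$|\pi(S)-s_S|\le\varepsilon\,s_S\quad\text{for all groups }S,\tag{2}$$

$$\sum_{j\in P}1/q_j\le r/(1-\varepsilon).\tag{3}$$

For $\varepsilon=\alpha^{-.49}$, these are exactly the conditions of [8]. An agent's chance of a seat depends only on the pools that contain her, so we need these pools to be good.

**Lemma 2.** *Under the assumptions of Theorem 1, every agent $i\in N$ satisfies*

$$\mathbb P[\mathit{Pool}\text{ is not good}\mid i\in\mathit{Pool}]\ \le\ \frac{18(M+1)}{\alpha\,\varepsilon^2}.$$

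The reason is that, before normalization, no volunteer carries more than $1/\alpha$ seats of weight. A group that deserves at least one seat therefore sees relative fluctuations of order at most $1/\sqrt\alpha$.

### 3.2 Algorithm Part II: Rounding of Marginals

It remains to turn the marginals into a panel without disturbing any group by much.

**Lemma 3.** *There is a polynomial-time randomized algorithm that, given $P\subseteq N$ and $x\in[0,1]^P$ with $x(P)$ an integer, returns $X\in\{0,1\}^P$ such that*

- *(a) $\mathbb E[X]=x$,*
- *(b) $X(P)=x(P)$ always, and*
- *(c) $|X(S)-x(S)|\le d$ always, for every group $S$.*

For the running time, inputs are rational and the algorithm may toss coins of rational bias. With only fair coins, the time is polynomial in expectation.

On a good pool, we apply the lemma to $x=\pi$ and seat the agents with $X_j=1$. Each round of the algorithm settles at least one more agent. It preserves the total of every group with more than $d$ unsettled members, and the other groups have too few unsettled members to violate (c).

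## 4 Discussion

The proof of Theorem 1 uses only properties (a)–(c) of the rounding. It therefore applies to the rounding procedures of [8] as well as to ours. It also shows where the exponent $.49$ comes from: for fixed $M$, any tolerance with $\varepsilon\to0$ and $\varepsilon\sqrt\alpha\to\infty$ works.

The shorter argument gives up some speed of convergence inside the $o(1)$ term. At $\varepsilon=\alpha^{-.49}$, we bound the probability of a bad pool by $O(M\alpha^{-.02})$, whereas the Chernoff bounds in [8] give $O(Me^{-\alpha^{.006}/3})$. The theorem of [8] asserts no rate, so its statement is unaffected. Neither bound is informative for the value $\alpha\approx4.25$ that [8] reports for a real assembly, and organizers should read the guarantee as an asymptotic one that presumes accurate participation probabilities.

## A Supplementary Material for Section 3

### A.1 Proof of Lemma 2

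Condition throughout on $i\in\mathit{Pool}$. Give agent $j$ the weight $w_j:=k/(r\,q_j)$ if $j\in\mathit{Pool}$, and $w_j:=0$ otherwise. Then $0\le w_j\le1/\alpha$, and $w_i$ is constant.

The other invitations go to a uniformly random set of $r-1$ agents in $N\setminus\{i\}$. Each such agent is invited with probability $p:=\frac{r-1}{n-1}\le\frac rn$, and any two are both invited with probability at most $p^2$. The factors $1/q_j$ cancel the response probabilities, so for distinct $j,\ell\ne i$,

$$\mathbb E[w_j]=\frac{kp}{r}\le\frac kn,\qquad \mathbb E[w_jw_\ell]\le\Big(\frac{kp}{r}\Big)^2=\mathbb E[w_j]\,\mathbb E[w_\ell].$$

Let $S$ be a group or all of $N$, so that $s_S\ge1$. Since the covariances are nonpositive and $w_j^2\le w_j/\alpha$,

$$\operatorname{Var}\,w(S)\le\sum_{j\in S\setminus\{i\}}\mathbb E[w_j^2]\le s_S/\alpha .$$

Next, consider the bias $\mathbb E[w(S)]-s_S=\sum_{j\in S}(\mathbb E[w_j]-k/n)$. The term for $i$, if present, lies in $[0,1/\alpha]$. The other terms are nonpositive, and even over all of $N\setminus\{i\}$ they sum to $k/n-k/r\ge-1/\alpha$. The bias is thus at most $1/\alpha$ in absolute value, and

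$$\mathbb E\big[(w(S)-s_S)^2\big]\le\frac{s_S}{\alpha}+\frac1{\alpha^2}\le\frac{2s_S^2}{\alpha}.$$

By Markov's inequality and a union bound, except with probability $18(M+1)/(\alpha\varepsilon^2)$,

$$|w(S)-s_S|\le\varepsilon\,s_S/3\qquad\text{for all groups $S$ and for }S=N.\tag{4}$$

It remains to see that (4) makes the pool good. Let $\lambda:=w(N)/k=\frac1r\sum_{j\in\mathit{Pool}}1/q_j$, so that $\pi_j=w_j/\lambda$. The case $S=N$ gives $|\lambda-1|\le\varepsilon/3$, and in particular $\lambda\ge2/3$. Conditions (1), (2), and (3) now read

$$\pi_j\le\frac{3}{2\alpha}\le1,\qquad |\pi(S)-s_S|=\frac{|w(S)-\lambda s_S|}{\lambda}\le\frac{2\varepsilon s_S/3}{2/3}=\varepsilon s_S,\qquad \lambda\le1+\varepsilon\le\frac1{1-\varepsilon}.\qquad\blacksquare$$

### A.2 Proof of Lemma 3

Let $A:=\{j\in P:0<x_j<1\}$. We use induction on $m:=|A|$. If $m=0$, return $x$. Otherwise $m\ge2$, because $x(P)$ is an integer.

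Call a group *large* if it has more than $d$ members in $A$. We claim that some nonzero $z\in\mathbb R^P$, supported on $A$, satisfies

$$z(P)=0\qquad\text{and}\qquad z(S)=0\ \text{ for every large group }S.$$

It suffices to check that there are fewer than $m$ distinct equations in these $m$ unknowns. If $m\le d+1$, every large group contains $A$, so all the equations coincide. If $m>d+1$, then, as each agent lies in $d$ groups, the number of large groups is at most $dm/(d+1)<m-1$. This proves the claim.

Let $t^+,t^->0$ be the largest numbers for which $x+t^+z$ and $x-t^-z$ lie in $[0,1]^P$. Set

$$x':=\begin{cases}x+t^+z&\text{with probability }t^-/(t^++t^-),\\ x-t^-z&\text{otherwise.}\end{cases}$$

Then $\mathbb E[x']=x$ and $x'(P)=x(P)$. Integral coordinates are unchanged, and at least one more coordinate has become integral. Round $x'$ recursively to obtain $X$.

Properties (a) and (b) follow by induction. So does (c) for a large group $S$, because $x'(S)=x(S)$. If $S$ is not large, then $X$ and $x$ differ in at most $d$ coordinates of $S$, each by at most $1$, and (c) holds directly.

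For the running time, there are at most $|P|$ rounds. In each, Gaussian elimination on a $0/1$ matrix finds, in polynomial time, an integer vector $z$ whose bit length is polynomial in $|P|$ [6]. The step length has the form $x_j/|z_j|$ or $(1-x_j)/|z_j|$, so a round multiplies the common denominator of $x$ by a single $|z_j|$. All numbers therefore keep polynomial bit length. $\blacksquare$

### A.3 Proof of Theorem 1

On a good pool, (1) lets us apply Lemma 3 to $\pi$. The panel has $k$ members by (b), and it satisfies the quotas by (c) and (2).

By (a) and (3), any good pool containing $i$ seats her with probability $\pi_i\ge(1-\varepsilon)\,k/(r\,q_i)$. She enters the pool with probability $q_i\,r/n$. Hence, by Lemma 2,

$$\mathbb P[i\in\mathit{Panel}]\ \ge\ \frac{q_i\,r}{n}\cdot\mathbb P[\mathit{Pool}\text{ is good}\mid i\in\mathit{Pool}]\cdot\frac{(1-\varepsilon)\,k}{r\,q_i}\ \ge\ \Big(1-\varepsilon-\frac{18(M+1)}{\alpha\,\varepsilon^2}\Big)\frac kn .$$

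For $\varepsilon=\alpha^{-.49}$, the last factor in parentheses is $1-\alpha^{-.49}-18(M+1)\,\alpha^{-.02}$, which tends to $1$ as $\alpha\to\infty$ with $M$ fixed. $\blacksquare$
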